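# A sharp smoothness threshold for the prevalence of bang-bang solutions in linear-quadratic control

Claude

*Autonomous unpublished manuscript*

**Abstract.** First order error bounds for the Euler discretization of box-constrained linear-quadratic problems with control appearing linearly usually assume that the switching function has finitely many simple zeros. We ask when this holds for almost every coefficient $r$ of the control in the cost, in the sense of prevalence, with all other data fixed. If the other data are smooth, it holds in $C^\nu$, $\nu\ge1$, if and only if $\nu<2k^*$. Here $k^*\in\{1,2,\dots,\infty\}$ is computed from the system matrices and the state weight, and the number of controls is arbitrary. Below the threshold, the discrete and continuous controls coincide outside a set of measure $O(h)$ for almost every $r$, where $h$ is the mesh size. From the threshold on this statement is false, and singular controls occur for an open set of $r$. If the data are only Lipschitz, the positive statements hold for almost every Lipschitz $r$.

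## 1. Introduction

The subject of this paper is the control problem

$$
\text{(OQ)}\qquad
\begin{aligned}
&\min\ \tfrac12x(T)^TQx(T)+q^Tx(T)+\int_0^T\big(\tfrac12x^TWx+w^Tx+r^Tu\big)\,dt\\
&\text{s.t. }\ \dot x=A(t)x+B(t)u,\quad x(0)=a,\quad u(t)\in U\ \text{ a.e. on }[0,T],
\end{aligned}
$$

with $x(t)\in\mathbb R^n$ and $U=\{u\in\mathbb R^m: b_l\le u\le b_u\}$, $b_l<b_u$. Throughout, $A,B,W,w,r$ are Lipschitz functions of $t$, and $Q$ and $W(t)$ are symmetric and positive semidefinite.

Alt, Baier, Gerdts and Lempio [1] proved that the Euler controls agree with the optimal control outside a set of measure $O(h)$, provided that the switching function has finitely many simple zeros and is sufficiently smooth. Such conditions come from stability theory [9]. Later work treats weaker growth at the zeros [3, 16], nonlinear systems [2, 14] and schemes of higher order [15]. Each of these papers makes an assumption about the unknown solution.

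Our aim is to decide when the assumption of [1] is satisfied by almost every problem. The literature points in both directions. For smooth systems, singular extremals and the chattering that accompanies them can survive perturbation [13, 18]. On the other hand, Domínguez Corella and Wachsmuth [8] showed that a residual set of linear cost perturbations in $L^\infty$ produces a bang-bang minimizer. This is the closest result known to us. It covers much more general problems, but it gives neither finitely many switchings nor an order of convergence.

We locate the boundary between the two behaviours. For $A,B,W\in C^\infty$ put

$$
B_0=B,\qquad B_{j+1}=AB_j-\dot B_j,\qquad k^*=\inf\{k\ge1:\ WB_{k-1}\not\equiv0\}\in\mathbb N\cup\{\infty\}.
$$

Our main result, Theorem 5.3, assumes that $w$ is smooth as well. It states that almost every $r\in C^\nu$ leads to finitely many simple switchings if and only if $\nu<2k^*$. The coincidence estimate of [1] has the same threshold, and both statements extend to Sobolev spaces of Lipschitz functions.

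The difficulty is that the switching function depends on $r$ through a nonsmooth boundary value problem, which can cancel a perturbation completely. We perturb $r$ by a Gaussian process and pass to an initial value problem by shooting. The Jacobian of the shooting map is a series of Gram determinants, which we compare with covariance determinants of the process. The quotients are summable when the process has fewer than $2k^*$ derivatives.

Several tools are borrowed. These are the reduction of Fredholm determinants with semi-separable kernels [11], local nondeterminism and divided differences for Gaussian processes [5, 7], the arguments of Kac–Rice and Bulinskaya [4], and the energy method for compact support [6]. Noise was used to prove prevalence results for differential equations in [10].

Section 2 recalls the Euler discretization. Section 3 contains the probabilistic estimates. In Section 4 we prove the results below the threshold, including the Lipschitz case and a bound for the mean error. Section 5 shows that the threshold is sharp, and Section 6 gives examples.

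We write $\langle\cdot,\cdot\rangle$ for the $L^2$ product, $\|\cdot\|_p$ for the $L^p$ norm, and $\mathrm{Lip}=W^{1,\infty}(0,T;\mathbb R^m)$. For noninteger $\nu$, $C^\nu$ and $W^{\nu,p}$ are the Hölder and Sobolev–Slobodeckij spaces. The letter $c$ denotes varying positive constants.

A Borel subset of a Banach space is *shy* if some compactly supported probability measure vanishes on all its translates. Subsets of such sets are also called shy, and *almost every* means outside a shy set. Finite unions of shy sets are shy, and shy sets have no interior points [12].

For a control $u$ with state $x$, let $\lambda[u]$ solve

$$-\dot\lambda=A^T\lambda+Wx+w,\qquad\lambda(T)=Qx(T)+q. \tag{1.1}$$

Minimizers of (OQ) exist. By convexity, an admissible control $u^*$ is optimal if and only if its *switching function* $\sigma=r+B^T\lambda[u^*]$ satisfies $\sigma(t)^T(v-u^*(t))\ge0$ for all $v\in U$ and almost all $t$.

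Let $\Phi$ be the transition matrix of $A$. Define $g(t):\mathbb R^m\to\mathbb R^n\times L^2(0,T;\mathbb R^n)$ by

$$g(t)=\big(Q^{1/2}\Phi(T,t)B(t),\ \ s\mapsto 1_{s>t}\,W(s)^{1/2}\Phi(s,t)B(t)\big),$$

and put $Gu=\int_0^Tg(t)u(t)\,dt$ and $K=G^*G$. Then $B^T(\lambda[u]-\lambda[u'])=K(u-u')$. For admissible $u,u'$ we have

$$\|\lambda[u]-\lambda[u']\|_{C^1}\le c\,|G(u-u')|^{2/3}. \tag{1.2}$$

Indeed, if $y$ is the difference of the states, then $|Qy(T)|+\|Wy\|_2\le c|G(u-u')|$. Since $Wy$ is uniformly Lipschitz, also $\|Wy\|_\infty\le c\|Wy\|_2^{2/3}$.

If $u,u'$ are optimal for $r,r'$, adding the two optimality conditions gives

$$|G(u-u')|^2\le c\,\|r-r'\|_\infty. \tag{1.3}$$

Hence the optimal adjoint $\lambda$ and the switching function $\sigma$ are unique and depend continuously on $r$.

**Definition 1.1.** A continuous function $\sigma:[0,T]\to\mathbb R^m$ is *regular* if $\sigma_i(t)=0$ implies that $0<t<T$, that $\dot\sigma_i(t)$ exists and is nonzero, and that $\sigma_j(t)\ne0$ for $j\neq i$. We call $r$ regular if its switching function is regular.

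For regular $r$ the zeros are finite in number, the optimal control is unique and bang-bang, and Assumptions (A1) and (A2) of [1] hold. The regular functions form a Borel subset of $C([0,T];\mathbb R^m)$. This is because the number of zeros and, when it is finite, their positions are Borel functions of $\sigma$, and having a nonzero derivative at $t$ is a Borel condition on $(\sigma,t)$.

## 2. Euler approximation

With $h=T/N$ and $t_j=jh$, the discrete problem is

$$
\text{(OQ)}_N\qquad
\begin{aligned}
&\min\ \tfrac12x_N^TQx_N+q^Tx_N+h\sum_{j=0}^{N-1}\big(\tfrac12x_j^TW(t_j)x_j+w(t_j)^Tx_j+r(t_j)^Tu_j\big)\\
&\text{s.t. }\ x_{j+1}=x_j+h\big(A(t_j)x_j+B(t_j)u_j\big),\quad x_0=a,\quad u_j\in U.
\end{aligned}
$$

A minimizer has multipliers given by $\lambda_N=Qx_N+q$ and

$$\lambda_j=\lambda_{j+1}+h\big(A(t_j)^T\lambda_{j+1}+W(t_j)x_j+w(t_j)\big).$$

Let $x_h,\lambda_h$ be the piecewise linear interpolants. On $[t_j,t_{j+1})$ put $u_h=u_j$ and $\sigma_h=r(t_j)+B(t_j)^T\lambda_{j+1}$. The discrete minimum principle says that $\sigma_h^T(v-u_h)\ge0$ for all $v\in U$.

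Let $L_r$ be the Lipschitz constant of $r$, and set

$$\mu(\delta)=\sum_{i=1}^m\operatorname{meas}\{t:|\sigma_i(t)|\le\delta\}.$$

The next estimate is known in substance (compare [1, 3, 16]). We need a form that makes no assumption on $\sigma$.

**Lemma 2.1.** There is a constant $c$, independent of $r$ and $N$, such that all minimizers satisfy

$$\|u_h-u^*\|_1\le c\,\mu\big(c(1+L_r)h\big). \tag{2.1}$$

If $r$ is regular, there is a constant $c_r$ independent of $N$ such that

$$\operatorname{meas}\{u_h\ne u^*\}+\|u_h-u^*\|_1+\|x_h-x^*\|_\infty+\|\lambda_h-\lambda\|_\infty\le c_rh. \tag{2.2}$$

*Proof.* Since $u_h$ is constant on each cell, the usual Euler estimate shows that $x_h$ and $\lambda_h$ are within $ch$ of the exact state and adjoint for $u_h$. Thus

$$\|\sigma_h-\sigma-K(u_h-u^*)\|_\infty\le\delta:=c(1+L_r)h.$$

Put $e_i=|u_{h,i}-u_i^*|$ and $e=\sum_i\|e_i\|_1$. The two minimum principles and $K\ge0$ give

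$$2\delta\big(e-c\mu(2\delta)\big)\le\sum_i\int_0^T|\sigma_i|e_i\,dt=\langle\sigma,u_h-u^*\rangle\le\delta e.$$

This proves (2.1). For regular $r$ we have $\mu(\delta)\le c_r\delta$, which bounds the last three terms in (2.2) and gives $\|\sigma_h-\sigma\|_\infty\le c_rh$. Finally, $u_{h,i}=u_i^*$ wherever $|\sigma_i|>\|\sigma_h-\sigma\|_\infty$. ∎

## 3. Density estimates for switching functions

We treat two cases together.

- **(L)** The data are Lipschitz, $k=1$ and $\gamma=\frac12$.
- **(S)** $A,B,W$ are $C^\infty$, $k\le k^*$ is a positive integer, and $0<\gamma<1$.

In both cases let $\alpha=2k-\frac12+\gamma$. For $t\ge\tau$ define

$$\Psi(t,\tau)=-\int_\tau^t\Phi(s,t)^TW(s)\Phi(s,\tau)B(\tau)\,ds,\qquad\kappa(t,\tau)=B(t)^T\Psi(t,\tau).$$

Both kernels are set to zero for $t<\tau$.

In case (S) we have $\partial_t^j[\Phi(s,t)B(t)]=(-1)^j\Phi(s,t)B_j(t)$, and $W^{1/2}B_j=0$ for $j\le k-2$. Consequently,

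$$W(s)^{1/2}\Phi(s,t)B(t)=\frac{(s-t)^{k-1}}{(k-1)!}W(s)^{1/2}B_{k-1}(s)+O(|s-t|^k), \tag{3.1}$$

$$\kappa(t,\tau)=(-1)^k\frac{(t-\tau)^{2k-1}}{(2k-1)!}(B_{k-1}^TWB_{k-1})(\tau)+O\big((t-\tau)^{2k}\big),\qquad t\ge\tau. \tag{3.2}$$

Moreover, $g^{(k-1)}$ is obtained from $g$ by replacing $B$ with $(-1)^{k-1}B_{k-1}$. Hence $g^{(k-1)}$ is Hölder continuous with exponent $\frac12$. This last fact is also true in case (L).

### 3.1. Regularization and shooting

Let $\varphi_\varepsilon$ be a smooth probability density supported in $[-\varepsilon,\varepsilon]$. Define $\psi_\varepsilon:\mathbb R^m\to U$ by

$$\psi_\varepsilon(y)_i=b_{u,i}-(b_{u,i}-b_{l,i})\int_{-\infty}^{y_i}\varphi_\varepsilon(s)\,ds.$$

**Lemma 3.1.** The equation $u=\psi_\varepsilon(r+B^T\lambda[u])$ has a unique solution $u_\varepsilon$. It satisfies $\|\lambda[u_\varepsilon]-\lambda\|_{C^1}\le c\varepsilon^{1/3}$, with $c$ independent of $r$ and $q$.

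*Proof.* Existence follows from Schauder's theorem. Each component of $\psi_\varepsilon$ is nonincreasing, so two solutions satisfy $\langle K(u-u'),u-u'\rangle\le0$. Hence $Ku=Ku'$, and then $u=u'$.

We have $y^T(\psi_\varepsilon(y)-v)\le c\varepsilon$ for $v\in U$. Together with the minimum principle this gives $|G(u_\varepsilon-u^*)|^2\le c\varepsilon$. Now apply (1.2). ∎

For $p\in\mathbb R^n$ consider the initial value problem

$$
\begin{aligned}
&\dot x=Ax+Bu,\qquad-\dot\lambda=A^T\lambda+Wx+w,\qquad u=\psi_\varepsilon(\hat\sigma),\qquad\hat\sigma=r+B^T\lambda,\\
&x(0)=a,\qquad\lambda(0)=\Phi(T,0)^Tp,
\end{aligned} \tag{3.3}
$$

and put $F(p)=\lambda(T)-Qx(T)-q$. Variation of constants gives

$$\lambda(t)=\Phi(T,t)^Tp+\lambda^0(t)+\int_0^t\Psi(t,\tau)u(\tau)\,d\tau,\qquad F(p)=p+p^0-Hu. \tag{3.4}$$

Here $\lambda^0$, $p^0$ and the bounded linear map $H:L^2\to\mathbb R^n$ do not depend on $p$, $r$ or $\varepsilon$. In particular, $|F(p)-p|\le c$.

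A *configuration* is an $m$-tuple $P=(P_1,\dots,P_m)$ of finite subsets of $(0,T)$, with $|P|$ points in total. The symbol $\int dP$ denotes summation over all cardinalities and Lebesgue integration over the increasingly ordered points of each $P_i$. Let $D(P)$ be the Gram determinant of the vectors $g_i(t)$, $t\in P_i$, $1\le i\le m$, where $g_i$ is the $i$th column of $g$. The empty configuration contributes $1$.

**Lemma 3.2.** The map $F$ is a diffeomorphism of $\mathbb R^n$, and

$$\det F'(p)=\int D(P)\prod_{i=1}^m\prod_{t\in P_i}(b_{u,i}-b_{l,i})\,\varphi_\varepsilon(\hat\sigma_i(t))\,dP. \tag{3.5}$$

*Proof.* The equation $F(p)=\zeta$ is the equation of Lemma 3.1 with $q+\zeta$ in place of $q$. Thus $F$ is bijective.

Let $V$ be the Volterra operator with kernel $\kappa$, let $Sp=B^T\Phi(T,\cdot)^Tp$, and let $L$ be multiplication by $-\psi_\varepsilon'(\hat\sigma)$. Formula (3.4) holds for arbitrary controls, and setting $F=0$ in it shows that $K=V+SH$. Linearization of (3.3) yields

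$$F'(p)=\mathrm{Id}+HL(\mathrm{Id}+VL)^{-1}S.$$

Since $G$ is Hilbert–Schmidt, $K$ and $V=K-SH$ are of trace class. We use the standard properties of Fredholm determinants [17, Chapter 3]. The operator $VL$ has no nonzero eigenvalue, so $\det(\mathrm{Id}+VL)=1$. Therefore

$$\det F'(p)=\det\big(\mathrm{Id}+(\mathrm{Id}+VL)^{-1}SHL\big)=\det(\mathrm{Id}+KL).$$

Fredholm's series for the last determinant is (3.5). Its terms are nonnegative, so $\det F'\ge1$. ∎

### 3.2. Gaussian perturbations

Let $\beta$ be a Brownian motion in $\mathbb R^{m+n}$ started at time $-2k$. Define processes $\xi$ in $\mathbb R^m$ and $\eta$ in $\mathbb R^n$ by

$$(\xi,\eta)(t)=\frac1{\Gamma(\alpha)}\int_{-2k}^t(t-\tau)^{\alpha-1}\,d\beta(\tau).$$

By Kolmogorov's criterion, their paths lie in $C^\nu$ for every $\nu<2k-1+\gamma$, and in particular in $C^1$. Let $\zeta$ be an independent standard normal vector in $\mathbb R^n$. For fixed $r_0\in\mathrm{Lip}$ we study the coefficient

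$$r=r_0+\xi+B^T\big(\eta+\Phi(T,\cdot)^T\zeta\big). \tag{3.6}$$

The data $(r,q)$ and $(r_0+\xi+B^T\eta,\ q+\zeta)$ have the same switching function. Let $\lambda$ and $\lambda_\varepsilon$ be the optimal and the regularized adjoint for the latter data. In $\mathcal Z=C^1([0,T];\mathbb R^{m+n})$ put

$$z^*=(\xi,\eta+\lambda),\qquad z_\varepsilon=(\xi,\eta+\lambda_\varepsilon).$$

For $z\in\mathcal Z$ write $\sigma_z=r_0+(\mathrm{Id},B^T)z$. The switching function of (3.6) is then $\sigma_{z^*}$.

For fixed $(\xi,\eta)$ we substitute $\zeta=F(p)$. Since $|F(p)-p|\le c$, the normal density at $F(p)$ is bounded by a fixed integrable function of $p$. From now on let $p$ be random, independent of $\beta$, with density proportional to that function. Solve (3.3) with this $p$ and the coefficient $r_0+\xi+B^T\eta$, call the resulting adjoint $\hat\lambda$, and put $\hat z=(\xi,\eta+\hat\lambda)$. Then $\hat\sigma=\sigma_{\hat z}$. Lemma 3.2 gives, for Borel sets $\mathcal M\subset\mathcal Z$,

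$$\mathbb P(z_\varepsilon\in\mathcal M)\le c\int c^{|P|}D(P)\,\pi_{\varepsilon,P}(\mathcal M)\,dP, \tag{3.7}$$

where

$$\pi_{\varepsilon,P}(\mathcal M)=\mathbb E\Big[1_{\mathcal M}(\hat z)\prod_{i=1}^m\prod_{t\in P_i}\varphi_\varepsilon(\hat\sigma_i(t))\Big].$$

What we have gained is that the control in (3.3) is adapted to the filtration generated by $p$ and $\beta$.

We shall use the fractional integral $\mathcal I_\tau^\alpha f(t)=\Gamma(\alpha)^{-1}\int_\tau^t(t-s)^{\alpha-1}f(s)\,ds$. If $f\in C_c^\infty(\mathbb R)$ vanishes on $(-\infty,\tau]$, then $f=\mathcal I^\alpha_\tau f_1$, where $f_1$ has Fourier transform $(i\omega)^\alpha\hat f(\omega)$. Plancherel's theorem and scaling give the implication

$$\operatorname{diam}\operatorname{supp}f\le2\Delta,\quad|f^{(j)}|\le c\Delta^{2k-1-j}\ \ (0\le j\le2k+1)\quad\Longrightarrow\quad\|f_1\|_2\le c\Delta^{-\gamma}. \tag{3.8}$$

Fix a null set $\mathcal N$ containing $0$, $T$ and all points where $r_0$ or $B$ is not differentiable. An *observation* is a functional $\sigma\mapsto\sigma_i(t)$ with $t\in[0,T]$, or $\sigma\mapsto\dot\sigma_i(t)$ with $t\notin\mathcal N$. For a vector $\ell$ of distinct observations, $\operatorname{Cov}\ell(\xi)$ is nonsingular. Otherwise a nontrivial combination of them would annihilate the range of $\mathcal I^\alpha_{-2k}$, which contains all smooth functions on $[0,T]$.

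**Lemma 3.3.** Let $\ell$ consist of $d\ge1$ distinct observations. Then $\ell(\hat\sigma)$ has a density bounded by $c^d(\det\operatorname{Cov}\ell(\xi))^{-1/2}$, where $c$ is independent of $d$, $\ell$, $\varepsilon$ and $r_0$.

*Proof.* By (3.4), $\ell(\hat\sigma)=M_T$ for a process on $[-2k,T]$ whose initial value is determined by $p$ and which satisfies

$$dM_\tau=\Theta(\tau)\,d\beta(\tau)+\Lambda(\tau)u(\tau)\,d\tau.$$

The coefficient matrices are deterministic:

$$\Theta(\tau)=\ell\big(\Gamma(\alpha)^{-1}(\cdot-\tau)_+^{\alpha-1}(\mathrm{Id},B^T)\big),\qquad\Lambda(\tau)=\ell(\kappa(\cdot,\tau)),$$

with $\Lambda=0$ for $\tau<0$. Put $C(\tau)=\int_\tau^T\Theta\Theta^Tds$.

*Step 1: the drift is controlled by the remaining variance.* Let $\tau\in(0,T)$ not be an observation time. Let $\Delta=\Delta(\tau)$ be its distance to the next observation time, or to $T$ if there is none. We claim that

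$$\Lambda(\tau)\Lambda(\tau)^T\le\theta(\tau)^2C(\tau),\qquad\theta(\tau)=c\,\Delta(\tau)^{-\gamma}. \tag{3.9}$$

Choose a smooth $\chi$ equal to $0$ on $(-\infty,\frac14]$ and to $1$ on $[\frac12,\infty)$. For a unit vector $e$ let $f(t)=\chi((t-\tau)/\Delta)\kappa(t,\tau)e$, so that $\ell(f)=\Lambda(\tau)e$. It suffices to show that

$$f=(\mathrm{Id},B^T)\,\mathcal I^\alpha_\tau f_1\ \text{ on }[\tau,T]\qquad\text{with }\|f_1\|_2\le c\Delta^{-\gamma}.$$

Then $\Lambda(\tau)e=\int_\tau^T\Theta f_1\,ds$, and the Cauchy–Schwarz inequality gives (3.9).

In case (L), $\alpha=2$ and $\Psi(\cdot,\tau)$ is bounded in $W^{2,\infty}(\tau,T)$, with $\Psi(\tau,\tau)=0$. Take

$$f_1=\big(0,\ \partial_t^2[\chi((t-\tau)/\Delta)\Psi(t,\tau)e]\big).$$

This function is bounded by $c/\Delta$ on $[\tau,\tau+\Delta]$ and by $c$ elsewhere, as required.

In case (S), extend the coefficients smoothly beyond $T$. By (3.2),

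$$|\partial_t^j\kappa(t,\tau)|\le c(t-\tau)^{2k-1-j}\qquad\text{for }0<t-\tau\le4T,\ \ j\le 2k+1.$$

Split $f$ by a dyadic partition of unity into pieces on which $t-\tau$ is comparable to $2^l\Delta$, $l\ge0$. Apply (3.8) to each piece, using only the first $m$ components of $f_1$. The bounds $c(2^l\Delta)^{-\gamma}$ sum to $c\Delta^{-\gamma}$. This proves (3.9).

Set $\theta=1$ on $[-2k,0]$. Since $\gamma<1$, we have $\int_{-2k}^T\theta\,d\tau\le cd$.

*Step 2: a supermartingale.* Let $n_\Sigma$ be the centered normal density with covariance $\Sigma$, and let $b=\max_{u\in U}|u|$. For $\delta>0$ and $y\in\mathbb R^d$ put

$$\Sigma(\tau)=\delta\,\mathrm{Id}+C(\tau)+\int_\tau^T\frac{\Lambda\Lambda^T}{\theta}\,ds,\qquad Y_\tau=\exp\Big(\frac{m+b^2}2\int_\tau^T\theta\,ds\Big)\,n_{\Sigma(\tau)}(M_\tau-y).$$

Write $v=\Lambda^T\Sigma^{-1}(M_\tau-y)$. By Itô's formula, the drift of $Y$ is $Y$ times

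$$-\frac{m+b^2}2\,\theta+\frac{\operatorname{tr}(\Lambda^T\Sigma^{-1}\Lambda)}{2\theta}-\frac{|v|^2}{2\theta}-u^Tv.$$

The trace is at most $m\theta^2$ by (3.9), and the last two terms sum to at most $b^2\theta/2$. Hence $Y$ is a bounded supermartingale. Since $\Sigma(-2k)\ge\operatorname{Cov}\ell(\xi)$, we obtain

$$\mathbb E\,n_{\delta\,\mathrm{Id}}(M_T-y)\le c^d(\det\operatorname{Cov}\ell(\xi))^{-1/2}\qquad\text{for all }y.$$

Letting $\delta\to0$ proves the lemma. ∎

### 3.3. Comparison of two determinants

Let $\xi(P)$ be the vector of the values $\xi_i(t)$, $t\in P_i$, $1\le i\le m$. Write the points of $P_i$ as $t_{i,1}<t_{i,2}<\dots$, and add auxiliary points $t_{i,j}=j-1$ for $1-2k\le j\le0$. Define

$$\Omega(P)=\prod_{i=1}^m\prod_{j=1}^{|P_i|}(t_{i,j}-t_{i,j-2k})^{-\gamma}.$$

**Lemma 3.4.**

(a) Let $P'\subset[0,T]$ be finite and $t\in[0,T]\setminus P'$. Let $\Delta_1\le\dots\le\Delta_{2k}$ be the $2k$ smallest distances from $t$ to the points of $P'\cup\{-1,\dots,-2k\}$. Then

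$$\operatorname{Var}\big(\xi_i(t)\mid\xi_i(s),\,s\in P'\big)^{1/2}\ge c\,\Delta_1\cdots\Delta_{2k-1}\Delta_{2k}^\gamma.$$

(b) We have $D(P)\,(\det\operatorname{Cov}\xi(P))^{-1/2}\le c^{|P|}\Omega(P)$.

(c) For every $c>0$, $\int c^{|P|}\Omega(P)\,dP<\infty$.

*Proof.* (a) Let $s_1,\dots,s_{2k-1}$ be the nearest points. Choose $\chi_0\in C_c^\infty(-1,1)$ with $\chi_0(0)=1$, and put

$$f(s)=\chi_0\big((s-t)/\Delta_{2k}\big)\prod_{l=1}^{2k-1}(s-s_l).$$

This function vanishes on $P'$. It also vanishes on $(-\infty,-2k]$, because $\Delta_{2k}\le t+2k$. By (3.8), $f=\mathcal I^\alpha_{-2k}f_1$ with $\|f_1\|_2\le c\Delta_{2k}^{-\gamma}$.

The variable $\int_{-2k}^T f_1\,d\beta_i$ has covariance $f(s)$ with $\xi_i(s)$, so it is orthogonal to the conditioning variables. The conditional standard deviation is therefore at least $|f(t)|/\|f_1\|_2$.

(b) The components of $\xi$ are independent, and a Gram determinant is at most the product of the determinants of its diagonal blocks. It is therefore enough to treat one component, with points $t_1<\dots<t_d$.

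Fix $j$ and put $\Delta_l=t_j-t_{j-l}$. If $j>k$, interpolate $g_i$ at the $k$ preceding points. The error at $t_j$ is $\Delta_1\cdots\Delta_k$ times a divided difference of order $k$. Its norm is at most $c\Delta_k^{-1/2}$, since $g^{(k-1)}$ is $\frac12$-Hölder. Hence

$$\operatorname{dist}\big(g_i(t_j),\operatorname{span}\{g_i(t_l):1\le l<j\}\big)^2\le c\,\Delta_1^2\cdots\Delta_{k-1}^2\Delta_k\le c\,\Delta_1\Delta_2\cdots\Delta_{2k-1}.$$

For $j\le k$ the same bound follows by interpolation at the $j-1$ preceding points, because $\Delta_l\ge1$ for $l\ge j$.

The Gram determinant is the product of these squared distances. The covariance determinant is the product of the successive conditional variances. By (a), the $j$th factor of the quotient is at most $c\Delta_{2k}^{-\gamma}$.

(c) Use $t_j-t_{j-2k}\ge t_j-t_{j-1}$ and Dirichlet's integral

$$\int_{y_j>0,\ \sum y_j\le T+1}\ \prod_{j=1}^dy_j^{-\gamma}\,dy=\frac{\Gamma(1-\gamma)^d\,(T+1)^{d(1-\gamma)}}{\Gamma(d(1-\gamma)+1)}. \tag{3.10}$$

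The right side decays faster than any exponential in $d$. ∎

Since $\int\varphi_\varepsilon=1$, Lemmas 3.3 and 3.4 provide an integrable majorant for (3.7) that does not depend on $\varepsilon$:

$$D(P)\,\pi_{\varepsilon,P}(\mathcal Z)\le c^{|P|}\Omega(P). \tag{3.11}$$

## 4. Error estimates for almost all problems

### 4.1. Bang-bang structure

**Theorem 4.1.** In cases (L) and (S), for every $r_0\in\mathrm{Lip}$, the coefficient (3.6) is almost surely regular.

*Proof.* By inner regularity it suffices to show that $\mathbb P(z^*\in\mathcal M)=0$ whenever $\mathcal M\subset\mathcal Z$ is compact and no $\sigma_z$ with $z\in\mathcal M$ is regular.

Let $\mathcal M_\varepsilon$ be the closed $c\varepsilon^{1/3}$-neighbourhood of $\mathcal M$. By Lemma 3.1, $\mathbb P(z^*\in\mathcal M)\le\mathbb P(z_\varepsilon\in\mathcal M_\varepsilon)$. In view of (3.7), (3.11) and dominated convergence, we need only prove that $\pi_{\varepsilon,P}(\mathcal M_\varepsilon)\to0$ for almost every $P$.

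Fix $P$ whose times are all distinct and lie outside $\mathcal N$, and suppose that this convergence fails. The restrictions of $\pi_{\varepsilon,P}$ to $\mathcal M_\varepsilon$ have bounded mass by Lemma 3.3, and their supports shrink to the compact set $\mathcal M$. A subsequence therefore converges weakly to a nonzero measure $\pi$ on $\mathcal M$.

Let $\ell'$ consist of $d'$ observations, distinct from each other and from the evaluations belonging to $P$. Apply Lemma 3.3 to the combined list and pass to the limit on open sets. This gives

$$\pi\{z:|\ell'(\sigma_z)|<\delta\}\le c\,\delta^{d'}. \tag{4.1}$$

Here $c$ depends on $P$ and $\ell'$. By continuity of the covariance, it is locally bounded as the times of point evaluations in $\ell'$ vary, as long as all observations remain distinct.

If $t\in P_i$, then (4.1) shows that $\pi$-almost everywhere $\dot\sigma_i(t)\ne0$ and $\sigma_j(t)\ne0$ for $j\ne i$. So regularity is not violated at the times of $P$.

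Now let $I\subset[0,T]$ be a compact interval containing none of these times. The functions $\sigma_z$, $z\in\mathcal M$, have a common Lipschitz constant. We exclude three events.

1. *A zero in $\mathcal N\cap I$.* By (4.1), the set of $z$ for which $\sigma_i$ has a zero in a given subinterval of length $\delta$ has measure at most $c\delta$. Cover $\mathcal N\cap I$ by intervals of arbitrarily small total length.

2. *A common zero of two components.* For a subinterval of length $\delta$ the measure is at most $c\delta^2$. Sum over $O(1/\delta)$ subintervals and let $\delta\to0$.

3. *A zero with vanishing derivative.* Such a zero forces $\delta^{-1}\operatorname{meas}\{t\in I:|\sigma_i(t)|<\delta\}\to\infty$ as $\delta\to0$. The $\pi$-integral of this quotient is bounded by (4.1). By Fatou's lemma the event is null.

Every $\sigma_z$ is differentiable outside $\mathcal N$, and countably many intervals $I$ cover the complement of the times of $P$. Thus $\sigma_z$ is regular for $\pi$-almost every $z$. This contradicts $\pi(\mathcal M)>0$. ∎

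**Theorem 4.2.** Fix all data of (OQ) except $r$. In each of the following cases, almost every $r\in E$ is regular and satisfies (2.2).

(a) The data are Lipschitz and $E=\mathrm{Lip}$.

(b) $A,B,W$ are $C^\infty$, and $E$ is a Banach space with continuous embeddings $C^\nu\subset E\subset\mathrm{Lip}$ for some $\nu<2k^*$.

*Proof.* For (a) use case (L) and put $\nu=1$. For (b) use case (S), with $k$ and $\gamma$ chosen so that $\nu<2k-1+\gamma$. In both cases choose $\nu'$ with $\nu<\nu'<2k-1+\gamma$.

Condition on an event of positive probability on which $\|(\xi,\eta)\|_{C^{\nu'}}+|\zeta|$ is bounded. The conditional law of $r-r_0$ has compact support in $E$ and does not depend on $r_0$. By Theorem 4.1 it vanishes on every translate of the set of nonregular coefficients. Lemma 2.1 gives (2.2). ∎

### 4.2. Mean error estimates

The constant $c_r$ in (2.2) depends on the slopes of the switching function at its zeros. The following bound accounts for small slopes.

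**Theorem 4.3.** In cases (L) and (S), let $r$ be given by (3.6). Then

$$\mathbb P(|\sigma_i(t)|<\delta)\le c\,\delta|\log\delta|^{2k-1}\qquad(0<\delta\le e^{-2}), \tag{4.2}$$

with $c$ independent of $i$, $t$ and $r_0$. For large $N$ and every measurable choice of discrete minimizers,

$$\mathbb E\|u_h-u^*\|_1\le c\,h|\log h|^{2k-1/2},$$

where $c$ depends on $r_0$ only through $L_{r_0}$.

*Proof.* Add the observation $\sigma_i(t)$ to those of $P$. Then (3.7) and Lemmas 3.1, 3.3 and 3.4 give

$$\mathbb P(|\sigma_i(t)|<\delta)\le c\int c^{|P|}\Omega(P)\min\Big\{1,\frac{\delta}{\Delta_1\cdots\Delta_{2k-1}\Delta_{2k}^\gamma}\Big\}\,dP.$$

The $\Delta_l$ are those of Lemma 3.4(a) for $P'=P_i$. The other components of $P$ contribute a constant factor. We bound the minimum using $\min\{1,y\}\le y^\vartheta$, where $\frac12\le\vartheta<1$.

Let $P_i=\{t_1<\dots<t_d\}$. The $2k$ points nearest to $t$, auxiliary points included, form a block $t_{\iota+1},\dots,t_{\iota+2k}$. There are $d+1$ possible blocks, and the farthest point of a block is one of its two ends. We bound the factor $(t_j-t_{j-2k})^{-\gamma}$ of $\Omega$ by

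- $(t_j-t_{j-1})^{-\gamma}$ if $j>\iota+2k$,
- $(t_{j-2k+1}-t_{j-2k})^{-\gamma}$ if $2k<j\le\iota+2k$,
- $1$ in the remaining cases.

Only gaps outside the block occur, each of them once. Take these gaps and the nonauxiliary points of the block as integration variables.

The gaps give an integral of type (3.10) in at least $d-2k$ variables. The farthest point of the block contributes at most $c$, and each other point at most $c/(1-\vartheta)$. Summing over the blocks and over $d$ gives the bound $c\,\delta^\vartheta(1-\vartheta)^{1-2k}$. The choice $\vartheta=1-1/|\log\delta|$ proves (4.2).

By Fernique's theorem, $L_r\le c|\log h|^{1/2}$ outside an event of probability at most $h$. The controls are bounded, so (2.1) gives

$$\mathbb E\|u_h-u^*\|_1\le c\,\mathbb E\,\mu\big(ch|\log h|^{1/2}\big)+ch.$$

Now apply (4.2) and Fubini's theorem. ∎

## 5. Stability of singular controls and sharpness

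We first show that a small solution of a relay equation of order $2k$ vanishes wherever the forcing is small on all scales.

**Lemma 5.1.** For $k\in\mathbb N$ and $c_1,c_2>0$ there are $\delta_0,\delta_1>0$ with the following property. Suppose that $y\in W^{2k,1}(-1,1)$ satisfies

$$y^{(2k)}=(-1)^kv+e,\qquad|v|\le c_2,\qquad yv\le-c_1|y|\quad\text{a.e.} \tag{5.1}$$

If $\|y\|_\infty\le\delta_0$ and $\int_{-s}^s|e|\,dt\le\delta_1s$ for $0<s\le1$, then $y(0)=0$.

*Proof.* First let $e=0$ and $\|y\|_\infty\le\delta\le1$. The Landau–Kolmogorov inequality gives $\|y^{(j)}\|_\infty\le c\delta^{1-j/(2k)}$. Choose $\chi\in C_c^\infty(-1,1)$ with $\chi\ge0$ and $\chi=1$ on $I=[-\frac12,\frac12]$. Integration by parts yields

$$
\begin{aligned}
c_1\int\chi|y|&\le-\int(\chi y)^{(k)}y^{(k)}\\
&\le\frac k2\int\ddot\chi\,|y^{(k-1)}|^2-\sum_{j=0}^{k-2}\binom kj\int\chi^{(k-j)}y^{(j)}y^{(k)}\le c\,\delta^{1+1/k}.
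\end{aligned}
$$

Since $|y^{(2k)}|\le c_2$, the Gagliardo–Nirenberg inequality gives

$$\sup_I|y|\le c\,\|y\|_{L^1(I)}^{2k/(2k+1)}\le c\,\delta^{(2k+2)/(2k+1)}.$$

Fix $\delta=\delta_0$ so small that the right side is at most $\frac124^{-k}\delta_0$.

There is then $\delta_1>0$ such that (5.1), $\|y\|_\infty\le\delta_0$ and $\|e\|_1\le\delta_1$ imply $\sup_I|y|\le4^{-k}\delta_0$. Otherwise take counterexamples with $\|e\|_1\to0$. Along a subsequence, $y$ converges uniformly and $v$ converges weakly. The limit satisfies (5.1) with $e=0$ and contradicts the choice of $\delta_0$.

Thus $4^ky(t/2)$, together with $v(t/2)$ and $e(t/2)$, again satisfies all hypotheses of the lemma. Iteration gives $|y(0)|\le4^{-kj}\delta_0$ for every $j$. ∎

**Theorem 5.2.** Let $A,B,W,w\in C^\infty$ and $k=k^*<\infty$. There are $r^0\in C^\infty$, an index $i$, an interval $J$ and a ball $\mathcal B$ about $0$ in $W^{2k,1}$ such that the following holds for all $\rho\in\mathcal B$.

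(a) The optimal control for $r^0+\rho$ is unique. On a subset of $J$ of measure at least $\frac34|J|$ we have $\sigma_i=0$ and $b_{l,i}<u_i^*<b_{u,i}$.

(b) For at least one of the two coefficients $r^0\pm\rho$, the optimal control differs from every step function on a set of measure at least $\frac14|J|$.

*Proof.* Choose $i$ and a compact interval $I\subset(0,T)$ on which $R=(B_{k-1}^TWB_{k-1})_{ii}$ is positive. Let $\mathcal V$ be the set of scalar functions $v$ supported in $I$ with $|v|\le b_{u,i}-b_{l,i}$. We regard them as variations of the $i$th control. From $K=V+SH$ and (3.2) we obtain

$$(Kv)_i^{(2k)}=(-1)^kRv+l[v],\qquad l[v](t)=(SHv)_i^{(2k)}(t)+\int_0^t\partial_t^{2k}\kappa_{ii}(t,\tau)v(\tau)\,d\tau. \tag{5.2}$$

The functions $l[v]/R$, $v\in\mathcal V$, have a common Lipschitz constant $c_*$ on $I$. Moreover, $l[v]\to0$ uniformly if $v\to0$ weakly in $\mathcal V$.

The map $G$ is injective on such variations. Indeed, $Gv=0$ means that $W$ annihilates the corresponding state variation. Multiply this identity by the $i$th row of $B_{k-1}^T$ and differentiate $k$ times. By (3.1), the result is a homogeneous Volterra equation of the second kind on $I$ with leading term $Rv$. Hence $v=0$.

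*Construction of $r^0$.* Take compact intervals $I_1\subset\operatorname{int}I_0$ and $I_0\subset\operatorname{int}I$, with $I_1$ short. Choose a smooth admissible control $u^0$ with these properties:

- it equals $b_l$, except in the $i$th component on $I_0$;
- on $I_1$, the function $u_i^0$ takes values in the middle third of $[b_{l,i},b_{u,i}]$ and has slope greater than $c_*$.

Choose a smooth $\sigma^0$ with $\sigma_j^0\equiv1$ for $j\neq i$, $\sigma_i^0=0$ on $I_0$, and $\sigma_i^0>0$ elsewhere. Then $u^0$ is optimal for the smooth coefficient $r^0=\sigma^0-B^T\lambda[u^0]$. Let $J$ be the middle third of $I_1$.

*Proof of (a).* Let $u^*$ be optimal for $r^0+\rho$, and let $\rho\to0$ in $W^{2k,1}$. By (1.3), $G(u^*-u^0)\to0$ and $\sigma\to\sigma^0$ uniformly. For small $\rho$ the difference $u^*-u^0$ is therefore a variation $v\in\mathcal V$. Injectivity of $G$ shows that $u^*$ is unique and that $v\to0$ weakly. It follows that

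$$e:=\rho_i^{(2k)}+l[v]\to0\qquad\text{in }L^1(I_1).$$

On $I_1$, (5.2) and the minimum principle give

$$\sigma_i^{(2k)}=(-1)^kRv+e,\qquad\sigma_iv\le-\tfrac13(b_{u,i}-b_{l,i})|\sigma_i|.$$

For $t\in J$ apply Lemma 5.1 to $y(s)=|J|^{-2k}\sigma_i(t+|J|s)$. For small $\rho$ it shows that $\sigma_i(t)=0$ whenever the Hardy–Littlewood maximal function of $e1_{I_1}$ at $t$ is at most $\delta_1/2$. By the weak type inequality, the remaining points have measure at most $c\|e\|_{L^1(I_1)}$.

Almost everywhere on the zero set of $\sigma_i$ we have $\sigma_i^{(2k)}=0$, and hence

$$u_i^*=u_i^0-(-1)^k\,\frac{\rho_i^{(2k)}+l[v]}{R}. \tag{5.3}$$

This value lies strictly between the bounds unless $|e|/R\ge\frac13(b_{u,i}-b_{l,i})$. That again happens only on a set of measure at most $c\|e\|_{L^1(I_1)}$. Taking $\mathcal B$ small proves (a).

*Proof of (b).* Suppose that the assertion fails for both signs. For each sign there is then a subset of $J$ of measure greater than $\frac12|J|$ on which (5.3) holds and $u_i^*$ takes only finitely many values. Both controls are constant on some common subset of positive measure.

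Add the two identities (5.3) on that subset. The terms $\pm\rho_i^{(2k)}$ cancel, so

$$2u_i^0-(-1)^k\big(l[v_+]+l[v_-]\big)/R$$

is constant there. But this function is strictly increasing on $J$, by the choice of the slope of $u_i^0$. This is a contradiction. ∎

We can now state the main result.

**Theorem 5.3.** Let $A,B,W,w\in C^\infty$, and fix all data of (OQ) except $r$. Let $E$ be $C^\nu$ with $1\le\nu<\infty$, or a space $W^{\nu,p}$, $1\le p\le\infty$, that is embedded in $\mathrm{Lip}$. The following statements are equivalent.

1. $\nu<2k^*$.
2. Almost every $r\in E$ is regular.
3. The coefficients $r$ that admit a bang-bang optimal control are dense in $E$.
4. For almost every $r\in E$ there is an optimal control with which all minimizing controls of $\text{(OQ)}_N$ coincide outside sets of measure $O(h)$.

*Proof.* If $\nu<2k^*$, then $C^{\nu'}\subset E$ for $\nu<\nu'<2k^*$. Theorem 4.2 gives statements 2 and 4, and statement 2 implies statement 3.

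If $\nu\ge2k^*$, then $E$ is continuously embedded in $W^{2k^*,1}$. Theorem 5.2(a) excludes statements 2 and 3.

Let $\mathcal S$ be the set of $r\in E$ whose optimal control is unique and differs from every step function on a set of measure at least $\frac14|J|$. By Theorem 5.2(b), $\mathcal S\cup(2r^0-\mathcal S)$ contains a ball of $E$. Reflections of shy sets are shy, so $\mathcal S$ is not shy. Euler controls are step functions, and therefore statement 4 fails. ∎

**Remark.** The negative part concerns coincidence of the controls. It does not exclude convergence in $L^1$ for $\nu\ge2k^*$. We also do not claim that the logarithmic factors in Theorem 4.3 are optimal.

## 6. Examples

**Example 6.1 (Rocket car).** We add a running cost to the test problem of [1]:

$$\min\ \tfrac12|x(5)|^2+\int_0^5\big(\tfrac12\omega_1x_1^2+\tfrac12\omega_2x_2^2+ru\big)\,dt,\qquad\dot x_1=x_2,\quad\dot x_2=u,\quad|u|\le1.$$

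The initial state is arbitrary but fixed, and $\omega_1,\omega_2\ge0$ are constants. Here $B_0=(0,1)^T$, $B_1=(1,0)^T$ and $B_2=0$. Theorem 5.3 gives the following classification.

| Weights | $k^*$ | Almost every $r\in C^\nu$ is regular exactly for |
|---|---|---|
| $\omega_2>0$ | $1$ | $1\le\nu<2$ |
| $\omega_2=0,\ \omega_1>0$ | $2$ | $1\le\nu<4$ |
| $\omega_1=\omega_2=0$ | $\infty$ | all $\nu\ge1$ |

The second row has the state cost of Fuller's problem. For almost every $r\in C^3$ its optimal control switches finitely often and (2.2) holds. In $C^4$ there is an open set of coefficients for which no optimal control is bang-bang.

**Example 6.2 (Chain of integrators).** For the system $x_1^{(n)}=u$ with running state cost $\frac12x_1^2$ we find $k^*=n$. Thus every positive even integer occurs as a threshold.

## References

[1] W. Alt, R. Baier, M. Gerdts, F. Lempio, Error bounds for Euler approximation of linear-quadratic control problems with bang-bang solutions, *Numer. Algebra Control Optim.* 2 (2012), 547–570.

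[2] W. Alt, U. Felgenhauer, M. Seydenschwanz, Euler discretization for a class of nonlinear optimal control problems with control appearing linearly, *Comput. Optim. Appl.* 69 (2018).

[3] W. Alt, C. Schneider, M. Seydenschwanz, Regularization and implicit Euler discretization of linear-quadratic optimal control problems with bang-bang solutions, *Appl. Math. Comput.* 287–288 (2016).

[4] J.-M. Azaïs, M. Wschebor, *Level Sets and Extrema of Random Processes and Fields*, Wiley, 2009.

[5] S. M. Berman, Local nondeterminism and local times of Gaussian processes, *Indiana Univ. Math. J.* 23 (1973).

[6] F. Bernis, Compactness of the support for some nonlinear elliptic problems of arbitrary order in dimension N, *Comm. Partial Differential Equations* 9 (1984).

[7] J. Cuzick, Conditions for finite moments of the number of zero crossings for Gaussian processes, *Ann. Probab.* 3 (1975).

[8] A. Domínguez Corella, G. Wachsmuth, Stability and genericity of bang-bang controls in affine problems, arXiv:2307.05418.

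[9] U. Felgenhauer, On stability of bang-bang type controls, *SIAM J. Control Optim.* 41 (2003), 1843–1867.

[10] L. Galeati, M. Gubinelli, Noiseless regularisation by noise, *Rev. Mat. Iberoam.* 38 (2022).

[11] F. Gesztesy, K. A. Makarov, (Modified) Fredholm determinants for operators with matrix-valued semi-separable integral kernels revisited, *Integral Equations Operator Theory* 47 (2003).

[12] B. R. Hunt, T. Sauer, J. A. Yorke, Prevalence: a translation-invariant "almost every" on infinite-dimensional spaces, *Bull. Amer. Math. Soc.* 27 (1992), 217–238.

[13] I. Kupka, The ubiquity of Fuller's phenomenon, in *Nonlinear Controllability and Optimal Control*, Dekker, 1990.

[14] N. P. Osmolovskii, V. M. Veliov, Metric sub-regularity in optimal control of affine problems with free end state, *ESAIM Control Optim. Calc. Var.* 26 (2020), article 47.

[15] T. Scarinci, V. M. Veliov, Higher-order numerical scheme for linear quadratic problems with bang-bang controls, *Comput. Optim. Appl.* 69 (2018).

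[16] M. Seydenschwanz, Convergence results for the discrete regularization of linear-quadratic control problems with bang-bang solutions, *Comput. Optim. Appl.* 61 (2015).

[17] B. Simon, *Trace Ideals and Their Applications*, 2nd ed., American Mathematical Society, 2005.

[18] M. I. Zelikin, V. F. Borisov, *Theory of Chattering Control*, Birkhäuser, 1994.
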